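\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=3cm]{geometry}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\mbox{\textsc{value}}}
\newcommand{\equ}{\mbox{\textsc{equivalent}}}
\newcommand{\simu}{\mbox{\textsf{simulate}}}
\newcommand{\extr}{\mbox{\textsf{extract}}}
\newcommand{\Hom}{\mathsf{hom}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Exact learning of edge-coloring models\\ is as hard as finding short lattice vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
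\maketitle

\begin{abstract}
Partition functions of edge-coloring models are characterized by the ranks of their connection matrices. Labai and Makowsky suggested that this characterization should lead to an exact learning algorithm, as Hankel matrices do for weighted automata. We show that in the bit model of computation such an algorithm would refute the worst-case assumption behind lattice cryptography. A polynomial-time learner with value and equivalence queries would approximate the shortest independent vectors of every lattice within a polynomial factor. This holds even if the target is rigid, all vertices of nonzero weight have degree at most four, and the learner may choose its weights in any number field. The same conclusion holds for real tensor networks. If the weights must be integers, learning is NP-hard.
\end{abstract}

\section{Introduction}

An \emph{edge-coloring model} gives a weight to each multiset of colors. Its partition function is the graph parameter that sums, over all colorings of the edges, the product of the weights seen at the vertices \cite{HJ}. These parameters have been characterized by linear algebra \cite{Sz,DGLRS}, and in particular by the ranks of their connection matrices \cite{Sch}.

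For functions of words and trees, a rank characterization of this kind gives a polynomial-time learning algorithm \cite{BBBKV,HO}. For words this remains true when all weights must be integers \cite{BCSW}. Labai and Makowsky \cite{LM} began the corresponding study for graph parameters. They treated weighted homomorphism counts into rigid graphs, and suggested that similar learners should exist for other partition functions with such characterizations, including those of \cite{DGLRS,Sch}. In this paper we give a negative answer for edge-coloring models in the bit model, under standard complexity assumptions.

\subsection{Exact learning}

We use the model of Angluin \cite{Ang}. A teacher holds a graph parameter $f$. It answers a query $\val(G)$ with $f(G)$. It answers a query $\equ(h)$ with YES if the hypothesis $h$ computes $f$, and otherwise with a graph on which $h$ and $f$ differ. The learner has to obtain the answer YES.

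A class is \emph{exactly learnable} if it has a learner and a polynomial $p$ such that, at every moment of every run, the time used is at most $p(|f|+\ell)$. Here $|f|$ is the length of a shortest representation of $f$, and $\ell$ is the size of the largest counterexample received so far. We treat deterministic learners. Randomized learners give randomized algorithms in our conclusions.

\subsection{Edge-coloring models aka vertex models}

Graphs may have loops and multiple edges. As in \cite{Sch}, they may also have \emph{circles}, which are edges without vertices. Circles arise when graphs are glued along open edges.

A \emph{model} $(B,T)$ with $q$ colors over a field $K$ consists of a symmetric matrix $B\in K^{q\times q}$ and a finitely supported function $T$ from multisets of colors to $K$. Its partition function on a graph $G$ with $c$ circles is
\[
Z(G)=q^{c}\sum_{\phi}\ \prod_{\{a,a'\}\in E(G)}B(\phi(a),\phi(a'))\prod_{v\in V(G)}T(\phi(v)).
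\]
Here $\phi$ ranges over the colorings of the half-edges, an edge is viewed as a pair of half-edges, and $\phi(v)$ is the multiset of colors at $v$.

The usual edge-coloring models have $B=I$, and we call them \emph{standard}. For example, take two colors and $B=I$. Let $T$ be $1$ on the multisets of size at most $d$ that contain the first color exactly once, and $0$ elsewhere. Then $Z$ counts perfect matchings in graphs of maximum degree at most $d$.

A model is \emph{rigid} if its first connection matrix has the largest possible rank $q$; see Section~\ref{sec:pre}. This is the property of rigid targets on which \cite{LM} is based.

\subsection{Formulating a hypothesis}

A hypothesis is a model over a number field $K=\bQ[X]/(g)$ of the learner's choice. The learner writes down the polynomial $g$ and the coefficient vectors of all weights, with rational numbers in binary. It may change the field from one query to the next, and it may use any matrix $B$. So it is free to adjoin a root of a polynomial, and it never has to bring a quadratic form into standard shape.

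\subsection{Main result}

For a lattice $\Lambda\subseteq\bZ^d$ of rank $d$, let $\lambda_d$ be the least number such that $\Lambda$ has $d$ linearly independent vectors of Euclidean length at most $\lambda_d$. The shortest independent vectors problem (SIVP) asks for such vectors. We say that \emph{approximate SIVP is easy} if a polynomial-time algorithm, given any basis of bit length $L$, finds $d$ independent lattice vectors of length at most $L^{O(1)}\lambda_d$. The worst-case security proofs of lattice cryptography assume that there is no such algorithm \cite{Ajt,MR,Reg}.

\begin{theorem}\label{th:main}
Suppose that the partition functions of rigid standard models over $\bQ(\ii)$, with $T$ supported on multisets of size at most four, are exactly learnable. Then approximate SIVP is easy.
\end{theorem}

The same construction gives three further results. The first concerns integer weights.

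\begin{theorem}\label{th:int}
If models $(B,T)$ with integer weights are exactly learnable by hypotheses with integer weights, then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

The second shows that the difficulty persists without complex numbers and without circles, once vertices carry labels. A \emph{signature set} is a list of tensors $F_j\in(K^q)^{\otimes d_j}$. A \emph{network} is a graph in which every vertex has a label $j$ and an ordered list of $d_j$ half-edges. Its value is the contraction of the tensors $F_j$ along the edges. This is the setting of Holant problems; see \cite{You}.

\begin{theorem}\label{th:real}
Suppose that rational signature sets of arity at most six are exactly learnable, by signature sets over real number fields with any number of colors. Then approximate SIVP is easy.
\end{theorem}

The third concerns the functions
\[
\Hom(G,H(\alpha,\beta))=\sum_{\phi:V(G)\to V(H)}\ \prod_{v\in V(G)}\alpha(\phi(v))\prod_{uv\in E(G)}\beta(\phi(u),\phi(v))
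\]
studied in \cite{LM}. As in that paper, the weights may have either sign.

\begin{cor}\label{cor:hom}
Suppose that the functions $\Hom(-,H(\alpha,\beta))$ with rational weights, restricted to graphs of maximum degree at most four, are exactly learnable by weighted graphs with $|f|^{O(1)}$ vertices. Then approximate SIVP is easy.
\end{cor}

\begin{rem}
Like the results of Pitt and Valiant \cite{PV}, these statements depend on the form of the hypotheses. Theorems~\ref{th:main} and~\ref{th:real} and Corollary~\ref{cor:hom} use the fact that weights are written out. They give no lower bound for real arithmetic at unit cost, which is the other model of computation considered in \cite{LM}.
\end{rem}

The main difficulty is to answer value queries without knowing the target. Fitting a graph to a fixed list of homomorphism counts is known to be hard \cite{BHRSS,GGHF}, but a learner can ask for values outside any list. Taken together, the values determine a real signature set up to an orthogonal transformation \cite{You}, and a complex one up to intersection of orbit closures \cite{CY}.

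Our target has weights $3^{x_i}$, where $x$ is a short integer solution of a linear system $Ax=b$. We arrange that the value of a small graph depends only on $A$ and $b$. The remaining information about $x$ appears only on graphs that are too large for the learner to write down. On the other hand, a hypothesis that is correct on a short list of small graphs yields a solution through the $3$-adic valuations of its weights. This solution is short because the weights have few digits.

The reduction is Algorithm~\ref{alg:red}. It uses a procedure $\simu$ for value queries, a list of test graphs, and a procedure $\extr$.

\begin{algorithm}
\caption{Solving $Ax=b$ with the help of a learner}\label{alg:red}
\begin{algorithmic}[1]
\Loop
  \State run the learner until its next query
  \If{the query is $\val(G)$}
    \State answer $\simu(G)$
  \ElsIf{the query is $\equ(h)$ and $h$ fails a test}
    \State answer with the graph of the first failed test
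  \Else
    \State \Return $\extr(h)$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Several ingredients have precedents. Angluin and Kharitonov \cite{AK} made membership queries useless by a different device, digital signatures. Klivans and Sherstov \cite{KS} derived hardness of learning from random examples from lattice assumptions. Repeated doubling is a familiar way to force torus invariants to have exponential degree; see Derksen and Makam \cite{DM}. B\"urgisser, Do\u{g}an, Makam, Walter and Wigderson \cite{BDMWW} related torus actions to the closest vector problem, in studying the distance between two given orbits.

\paragraph*{Organization}
Section~\ref{sec:pre} fixes notation and states the lattice problem in the form we need. Section~\ref{sec:red} describes the target and the procedures of Algorithm~\ref{alg:red}. Section~\ref{sec:valid} proves the results above, and Section~\ref{sec:conc} lists open problems. Appendix~\ref{app} contains the reduction from SIVP to linear systems.

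\section{Preliminaries}\label{sec:pre}

\subsection{Fragments and connection matrices}

A \emph{$j$-fragment} is a graph with $j$ numbered open half-edges. Fixing their colors and summing over all other colors gives a tensor in $(K^q)^{\otimes j}$. The \emph{$j$th connection matrix} is indexed by $j$-fragments. Its $(F,F')$ entry is the value of the graph obtained by joining equally numbered open half-edges. Its rank is at most $q^j$.

Write $R_F\in K^q$ for the vector of a $1$-fragment $F$. The first connection matrix has entries $R_F^{\top}BR_{F'}$. So a model is rigid exactly when $B$ is nonsingular and the vectors $R_F$ span $K^q$. In that case the $j$th connection matrix has rank $q^j$ for every $j$. Moreover, the identity is the only linear map that preserves the model, since such a map fixes every $R_F$.

\subsection{Tilings}

Our targets are built from a set of \emph{sorts}. Each sort $s$ gives an outgoing color $s$ and an incoming color $s^*$, and we put $s^{**}=s$. We set $B(c,c')=1$ if $c'=c^*$, and $B(c,c')=0$ otherwise. The multisets on which $T$ is nonzero are the \emph{tiles}. The colorings of nonzero weight are the \emph{tilings}.

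Such a model can be made standard over $\bQ(\ii)$. We have $B=U^\top U$, where $U$ is block diagonal and the block of each sort has columns $(1,\ii)^\top$ and $\frac12(1,-\ii)^\top$. Apply $U$ to each argument of $T$ and replace $B$ by $I$. This preserves the partition function, and hence rigidity. For tiles of size at most four, it increases the length of the description only polynomially.

\subsection{Short systems}

A \emph{short system} is a triple $(A,b,R)$ with $A\in\{0,\pm1,\pm2\}^{m\times n}$, $b\in\{0,\pm1\}^m$ and a positive integer $R$, such that:
\begin{enumerate}[(S1)]
\item $Ax=b$ has an integer solution with $\|x\|_\infty\le R$;
\item the rational kernel of $A$ is spanned by integer vectors $w$ with $\|w\|_\infty\le R$;
\item every row of $A$ has one, two or three nonzero entries.
\end{enumerate}
Its \emph{size} is $N=m+n+R$. The vectors in (S1) and (S2) are promised to exist, but they are not given.

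A \emph{solver} is an algorithm that, given a short system, finds in time $N^{O(1)}$ an integer vector $x'$ and an integer $D\ge1$ with
\[
Ax'=Db\qquad\text{and}\qquad D,\ \|x'\|_\infty\le N^{O(1)}.
\]

\begin{prop}\label{prop:sivp}
If a solver exists, then approximate SIVP is easy.
\end{prop}

The proof is in Appendix~\ref{app}.

\section{The reduction in detail}\label{sec:red}

Fix a short system $(A,b,R)$ and a solution $x$ as in (S1). The reduction does not know $x$. It computes some rational solution $\tilde x$ by Gaussian elimination. The construction has a parameter $k\ge1$, which is chosen in Section~\ref{sec:complexity}.

\paragraph*{Digits and carries}
We use vectors of the form
\[
z=(x_0,\dots,x_k;\,y_0,\dots,y_{k-1}),\qquad x_j\in\bZ^n,\quad y_j\in\bZ^m.
\]
Their coordinates are called \emph{types}. One should think of the $x_j$ as the binary digits of a solution, and of the $y_j$ as carries. A second vector of the same shape is written $\rho=(\mu_0,\dots,\mu_k;\nu_0,\dots,\nu_{k-1})$.

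Define integer matrices $Y$ and $W$, with columns indexed by types, by
\begin{align*}
Yz&=\bigl(Ax_j+y_{j-1}-2y_j\bigr)_{0\le j\le k},\qquad\text{where } y_{-1}=y_k=0,\\
W\rho&=\bigl(2\mu_j-\mu_{j+1}+A^\top\nu_j\bigr)_{0\le j<k}.
\end{align*}
Put $e=(b,0,\dots,0)$. From now on $z$ denotes the particular vector with $x_0=x$ and all other blocks zero. It satisfies $Yz=e$.

Each type $t$ gives two \emph{kinds}, $t$ and $\bar t$. Each row index $s$ of $W$ is a sort, which we call \emph{public}. The \emph{legs} of the kind $t$ form a list of colors. For each public $s$, the list contains $|W_{st}|$ copies of $s$ if $W_{st}>0$, and $|W_{st}|$ copies of $s^*$ if $W_{st}<0$. The legs of $\bar t$ are obtained by applying $*$ to those of $t$.

\paragraph*{The target}
There are four groups of tiles. All sorts other than the public ones are new, and weights are $1$ unless stated otherwise.

\begin{enumerate}[(i)]
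\item \emph{Marker tiles.} For each public sort $s$ take sorts $s',s''$ and the multisets
\[
\{s^*,s'\},\qquad\{s'^*,s''\},\qquad\{s''^*,s\}.
\]

\item \emph{Ring tiles.} For each kind $\kappa$, with legs $c_1,\dots,c_d$, take sorts $\kappa_j$ for $j\in\bZ/(d+3)$. Take the multisets $\{\kappa_{j-1}^*,\kappa_j,c_j\}$ for $1\le j\le d$, and $\{\kappa_{j-1}^*,\kappa_j\}$ for the other three values of $j$. The multiset with $j=0$ has weight $3^{z_t}$ if $\kappa=t$, and weight $3^{-z_t}$ if $\kappa=\bar t$.

\item \emph{Tag tiles.} Number the multisets of (i) and (ii) from $1$ to $r$, and take sorts $\tau_1,\dots,\tau_r$. Add the color $\tau_j^*$ to the $j$th multiset, keeping its weight. These enlarged multisets are the actual marker and ring tiles, and we call them \emph{core tiles}. They have size three or four. The tag tiles are $\{\tau_1\}$ and $\{\tau_j^*,\tau_{j+1}\}$ for $1\le j<r$.

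\item \emph{Remote tiles.} Take sorts $\delta_0,\dots,\delta_k$, the tile $\{\delta_0\}$, and the \emph{doubling tiles} $\{\delta_j^*,\delta_j^*,\delta_{j+1}\}$ for $0\le j<k$. Now list all colors of the model as $a_1,\dots,a_q$, so that $a_1=\delta_k$ and $a_{q+1-j}=a_j^*$. The \emph{shift tiles} are $\{a_q,a_q,a_j,a_{q+2-j}\}$ for $2\le j\le q$.
\end{enumerate}

The target $f$ is the partition function of this model. The tags make tilings easy to find, and the remote tiles make the model rigid. The set of tiles and the number $q$ do not depend on $x$. Only the weights in (ii) do.

\paragraph*{Answering value queries}
The procedure $\simu(G)$ looks for a tiling of $G$ without remote tiles. If there is none, it returns $0$. Otherwise let $\gamma_\kappa$ be the number of occurrences of the ring tile of kind $\kappa$ with $j=0$. Put $\rho_t=\gamma_t-\gamma_{\bar t}$, and let $\mu_0$ be the first block of $\rho$. The procedure returns
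\[
q^c\cdot 3^{\langle\mu_0,\tilde x\rangle},
\]
where $c$ is the number of circles of $G$.

\paragraph*{Testing a hypothesis}
A \emph{vertex for} the $j$th core tile is a vertex with a pendant path of $j$ edges.

For a public sort $s$, let $P_s$ be the $2$-fragment consisting of a path of three vertices for the marker tiles of $s$, in the order listed. Its entrance is an open half-edge at the first vertex, and its exit is one at the last vertex.

For a kind $\kappa$, let $Q_\kappa$ be the fragment consisting of a cycle of vertices for the ring tiles of $\kappa$, in cyclic order. It has an open half-edge for each leg, at the corresponding vertex.

Let $\gamma=(\gamma_\kappa)$ be a vector of nonnegative integers such that $\rho_t=\gamma_t-\gamma_{\bar t}$ satisfies $W\rho=0$. Take $\gamma_\kappa$ copies of $Q_\kappa$ for each kind. For each public $s$, there are then as many legs $s$ as legs $s^*$. Pair them arbitrarily. Join each leg $s$ to its partner through a chain of $q$ copies of $P_s$, all traversed from entrance to exit. Call the resulting graph $G_\gamma$.

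The tests are the following graphs with their required values, in this order.
\begin{enumerate}[(T1)]
\item The circle, with value $q$.
\item For each public $s$ and $1\le j\le q$, the closed chain of $j$ copies of $P_s$, with value $1$.
\item For each type $t$, the graph $G_\gamma$ with $\gamma_t=\gamma_{\bar t}=1$ and all other entries zero, with value $1$.
\item For each row $\rho$ of $Y$, the graph $G_\gamma$ with $\gamma_t=\max(\rho_t,0)$ and $\gamma_{\bar t}=\max(-\rho_t,0)$. Its value is $3^{e_\rho}$, where $e_\rho$ is the entry of $e$ for that row.
\end{enumerate}

\paragraph*{Extracting a solution}
Let $h=(B',T')$ be a hypothesis over $K$ that passes (T1) and (T2). By (T1) it has $q$ colors. Let $M_s$ be the matrix of $P_s$ in $h$, with rows indexed by the entrance color. We will see that
\begin{equation}\label{eq:rankone}
(B'M_s)^qB'=u_sv_s^\top
\end{equation}
for some $u_s,v_s\in K^q$. Contract the tensor of $Q_\kappa$ in $h$ with $u_s$ at each leg $s$ and with $v_s$ at each leg $s^*$. This gives a number $\omega_\kappa\in K$.

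If $h$ passes all tests, $\extr(h)$ computes the integers
\[
z'_t=\operatorname{ord}_3 N_{K/\bQ}(\omega_t).
\]
Let $x'_0,\dots,x'_k$ be the digit blocks of $z'$. The procedure returns $x'=\sum_j2^jx'_j$ and $D=[K:\bQ]$.

\section{Validity and complexity}\label{sec:valid}

Theorem~\ref{th:main} rests on three statements. The first places the target in the class to be learned.

\begin{prop}\label{prop:rigid}
The target is rigid.
\end{prop}

The second shows that the learner receives correct answers.

\begin{prop}\label{prop:sim}
If $G$ has fewer than $2^k/R$ vertices, then $\simu(G)=f(G)$. This value is computed in time polynomial in $N$, $k$ and the size of $G$.
\end{prop}

The third shows that the output solves the system.

\begin{prop}\label{prop:ext}
In time polynomial in $N$, $k$ and the length of $h$, one can either find the first test that $h$ fails or compute $(x',D)=\extr(h)$. In the second case $Ax'=Db$.
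\end{prop}

We first record the properties of $Y$ and $W$.

\begin{lemma}\label{lem:YW}\leavevmode
\begin{enumerate}[(i)]
\item Every row $\rho$ of $Y$ satisfies $W\rho=0$. So the tests (T4) are well defined.
\item If $Yz'=De$, then $x'=\sum_j2^jx_j'$ satisfies $Ax'=Db$.
\item If $\rho$ is an integer vector with $W\rho=0$ and $\|\rho\|_1<2^k/R$, then $\langle\rho,z\rangle=\langle\mu_0,\tilde x\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A row in block $j$ of $Y$ has
\[
\mu_j=A^\top\epsilon,\qquad \nu_{j-1}=\epsilon,\qquad \nu_j=-2\epsilon
\]
for a standard basis vector $\epsilon\in\bZ^m$. Blocks out of range are omitted, and all other blocks vanish. If $j<k$, block $j$ of $W\rho$ is $2A^\top\epsilon-2A^\top\epsilon=0$. If $j>0$, block $j-1$ is $-A^\top\epsilon+A^\top\epsilon=0$. The remaining blocks of $W\rho$ involve only zero blocks of $\rho$.

(ii) Multiply block $j$ of the equation by $2^j$ and sum over $j$. The carries cancel.

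(iii) Let $w$ be one of the vectors in (S2). Since $Aw=0$, the equation $W\rho=0$ gives $\langle\mu_{j+1},w\rangle=2\langle\mu_j,w\rangle$ for every $j<k$. Hence
\[
2^k\,|\langle\mu_0,w\rangle|=|\langle\mu_k,w\rangle|\le R\,\|\rho\|_1<2^k .
\]
As $\langle\mu_0,w\rangle$ is an integer, it is zero. These vectors $w$ span the kernel of $A$, which contains $x-\tilde x$. Therefore $\langle\rho,z\rangle=\langle\mu_0,x\rangle=\langle\mu_0,\tilde x\rangle$.
\end{proof}

\subsection{The target is rigid -- proof of Proposition~\ref{prop:rigid}}

Identify the colors with the standard basis vectors, and let $S$ be the span of the vectors $R_F$. Joining $d-1$ one-legged fragments to a new vertex of degree $d$ gives another $1$-fragment. So $S$ is closed under the multilinear maps given on colors by
\[
m_d(c_1,\dots,c_{d-1})=\sum_c T(\{c_1^*,\dots,c_{d-1}^*,c\})\,c .
\]

A single vertex has the vector $\tau_1+\delta_0$. The only tile of size three with two of its entries in $\{\tau_1^*,\delta_0^*\}$ is the first doubling tile. Thus
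\[
m_3(\tau_1+\delta_0,\tau_1+\delta_0)=\delta_1 .
\]
In the same way $m_3(\delta_j,\delta_j)=\delta_{j+1}$ for $j<k$. Hence $a_1=\delta_k\in S$.

The only tiles that contain $a_q=\delta_k^*$ are the shift tiles. For $j<q$, the multiset $\{a_q,a_q,a_{q+1-j},c\}$ is a shift tile exactly when $c=a_{j+1}$. So $m_4(a_1,a_1,a_j)=a_{j+1}$, and $S$ contains every color. Since $B$ is nonsingular, the target is rigid. \qed

\subsection{Small graphs reveal nothing about $x$ -- proof of Proposition~\ref{prop:sim}}

\begin{lemma}\label{lem:remote}
A tiling of a graph with fewer than $2^k$ vertices uses no remote tile.
\end{lemma}

\begin{proof}
Give $\delta_j$ the charge $2^j$, give $\delta_j^*$ the charge $-2^j$, and give all other colors charge $0$. The charges cancel on each edge, so the total charge of a tiling is zero.

The tile $\{\delta_0\}$ has charge $1$. A shift tile contains $\delta_k^*$ at least twice and does not contain $a_1=\delta_k$. Its charge is therefore at most $-2\cdot2^k+2\cdot2^{k-1}=-2^k$. All other tiles have charge $0$.

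So one shift tile would force at least $2^k$ vertices with the tile $\{\delta_0\}$. It follows that there is no shift tile, and then there is no tile $\{\delta_0\}$ either. If doubling tiles occurred, consider one with least index $j$. No vertex could supply the color $\delta_j$ that it needs.
\end{proof}

\begin{lemma}\label{lem:unique}
Every graph has at most one tiling without remote tiles. In polynomial time one can find it or decide that there is none.
\end{lemma}

\begin{proof}
Suppose that such a tiling exists. Vertices of degree one or two carry tag tiles, and all other vertices carry core tiles.

Consider a vertex with the $j$th core tile. Following the sorts $\tau_j,\tau_{j-1},\dots,\tau_1$ shows that it has a pendant path of $j$ edges. Its other edges have sorts that occur only in core tiles, so they lead to vertices of degree at least three. Thus the graph determines $j$. Following the tag sorts upward shows that every vertex with a tag tile lies on one of these paths. So the tiles of all vertices are determined, and so are the colors on the pendant paths.

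It remains to color the edges between core vertices. We claim that for core tiles $\theta$ and $\theta'$, there is at most one color $c\in\theta$ with $c^*\in\theta'$. Tag colors never qualify, so we ignore them.
\begin{itemize}
\item If $\theta=\theta'$, there is no such color, because the sorts in a core tile are distinct.
\item If $\theta\ne\theta'$ and they are not ring tiles of the same kind, they share at most one sort.
\item Two distinct ring tiles of the same kind $\kappa$ share at most one sort $\kappa_j$, because the ring has length at least three. If they also share a public sort, it has the same direction in both.
\end{itemize}
This proves the claim. So there is at most one candidate coloring, and we can construct and check it.
\end{proof}

Now let $G$ have fewer than $2^k/R$ vertices. By the two lemmas, either $G$ has no tiling and $f(G)=0$, or it has exactly one and $\simu$ finds it.

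In a tiling, each sort occurs equally often as an outgoing and as an incoming color. For the sorts $\kappa_j$, this shows that every ring tile of kind $\kappa$ occurs exactly $\gamma_\kappa$ times. For $s'$ and $s''$, it shows that the three marker tiles of $s$ occur equally often. So the marker tiles contribute equally to $s$ and to $s^*$. For the public sort $s$ we therefore obtain
\[
\sum_tW_{st}(\gamma_t-\gamma_{\bar t})=0 .
\]
Thus $W\rho=0$. Also $\|\rho\|_1\le|V(G)|<2^k/R$. The weight of the tiling is $3^{\langle\rho,z\rangle}$, which equals $3^{\langle\mu_0,\tilde x\rangle}$ by Lemma~\ref{lem:YW}(iii). The exponent is an integer of absolute value at most $R\,|V(G)|$, so the answer can be written down in polynomial time. \qed

\medskip
Each graph in (T2)--(T4) has an evident tiling, and $\langle\rho,z\rangle=e_\rho$ for each row $\rho$ of $Y$. Lemmas~\ref{lem:remote} and~\ref{lem:unique} therefore also give:

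\begin{cor}\label{cor:tests}
If all test graphs have fewer than $2^k$ vertices, then their required values are the values of $f$.
\end{cor}

\subsection{From a hypothesis to a solution -- proof of Proposition~\ref{prop:ext}}

Suppose that $h$ passes (T1). Its value on the closed chain of $j$ copies of $P_s$ is $\tr\bigl((B'M_s)^j\bigr)$. If $h$ passes (T2), the first $q$ power sums of the eigenvalues of $B'M_s$ all equal $1$. By Newton's identities, the characteristic polynomial of $B'M_s$ is then $X^{q-1}(X-1)$. Hence $(B'M_s)^q$ has rank one, and the factorization \eqref{eq:rankone} exists.

The left side of \eqref{eq:rankone} is the matrix contributed by a chain from a leg $s$ to a leg $s^*$, including the edges at both ends. So every chain in $G_\gamma$ splits into two vectors, and
\begin{equation}\label{eq:product}
h(G_\gamma)=\prod_\kappa\omega_\kappa^{\gamma_\kappa}.
\end{equation}

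Suppose that $h$ also passes (T3) and (T4). By (T3), $\omega_t\omega_{\bar t}=1$, and in particular $\omega_t\ne0$. By (T4),
\[
\prod_t\omega_t^{\rho_t}=3^{e_\rho}\qquad\text{for each row $\rho$ of $Y$.}
\]
The map $\operatorname{ord}_3\circ N_{K/\bQ}$ is a homomorphism from $K^\times$ to $\bZ$, and it sends $3$ to $D$. Applying it gives $Yz'=De$. By Lemma~\ref{lem:YW}(ii), $Ax'=Db$.

As for the time, each pendant path is evaluated by a sequence of matrix--vector products. This gives the matrices $M_s$ and the values on (T2). In \eqref{eq:rankone}, choose a nonzero entry, let $u_s$ be its column, and let $v_s$ be its row divided by that entry. Each $\omega_\kappa$ is then the trace of a product of $q\times q$ matrices, one for each vertex of the ring. Formula \eqref{eq:product} gives the values on (T3) and (T4).

Elements of $K$ can be represented by their $D\times D$ rational multiplication matrices. All these steps then consist of iterated products, inverses and determinants of rational matrices of polynomial size, nested to constant depth. They have polynomial bit complexity. \qed

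\subsection{Complexity analysis -- proof of Theorem~\ref{th:main}}\label{sec:complexity}

By Proposition~\ref{prop:rigid} and Section~\ref{sec:pre}, the target belongs to the class in the theorem. Let the learner have the increasing polynomial time bound $p$. There is an absolute constant $C$ such that $|f|$ and the sizes of all test graphs are at most $(2Nk)^C$. Put
\[
\Theta(k)=(2Nk)^C+p\bigl(2(2Nk)^C\bigr).
\]
Choose the least $k\ge1$ with
\begin{equation}\label{eq:k}
2^k>R\,\Theta(k).
\end{equation}
Since $\Theta$ is polynomial in $N$ and $k$, and $R\le N$, we have $k=O(\log N)$. Thus $2^k=N^{O(1)}$.

We claim that Algorithm~\ref{alg:red} acts as a correct teacher for $f$ until it returns. Suppose that its answers so far are correct. All its counterexamples are test graphs, so the learner has used at most $\Theta(k)$ steps when it makes the next query. A value query therefore has at most $\Theta(k)$ vertices. By \eqref{eq:k} and Proposition~\ref{prop:sim}, it is answered correctly. By Corollary~\ref{cor:tests}, a failed test is a true counterexample. This proves the claim.

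A correct hypothesis passes every test. So within $\Theta(k)$ steps the learner submits some hypothesis that passes every test, whether or not it is correct. By Proposition~\ref{prop:ext}, the algorithm then returns $(x',D)$ with $Ax'=Db$, and its total time is $N^{O(1)}$.

The degree $D$ is at most the length of the hypothesis. The rational numbers $N_{K/\bQ}(\omega_t)$ were computed in polynomial time, so they have polynomial length. Hence $\|z'\|_\infty\le N^{O(1)}$, and
\[
\|x'\|_\infty\le 2^{k+1}\|z'\|_\infty\le N^{O(1)}.
\]
So Algorithm~\ref{alg:red} is a solver, and Proposition~\ref{prop:sivp} finishes the proof. \qed

\begin{rem}\label{rem:circle}
The circle serves only to bound the number of colors of a hypothesis. Suppose that circles are excluded and that the learner's hypotheses have $q'\le|f|^{O(1)}$ colors. Omit (T1), and use $q'$ in place of $q$ in the other tests. Their sizes are still polynomial in $Nk$, so the same proof applies.
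\end{rem}

\subsection{Integer weights -- proof of Theorem~\ref{th:int}}

We decide the NP-complete problem Exact Cover \cite{Kar}. Its input is a matrix $A\in\{0,1\}^{m\times n}$ without zero columns. It asks whether $Ax=b$ has a solution $x\in\{0,1\}^n$, where $b$ is the all-ones vector. Note that every nonnegative integer solution is of this form. If there is no rational solution, we reject.

Condition (S3) has not been used so far. By Cramer's rule, (S2) holds with $R=n!$. Build the target as before, but give the kind $\bar t$ the weight $3^{1-z_t}$. On a positive instance, all tiles then have weight $1$ or $3$. The weight of every tiling is multiplied by the known number $3^{\sum_t\gamma_{\bar t}}$, and we change $\simu$ and the required test values accordingly. The sizes of the target and the tests are polynomial in $m$, $n$ and $k$. So \eqref{eq:k} holds for some $k$ that is polynomial in $m+n$.

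Run the simulation, and accept if an integer hypothesis passes all tests. On a positive instance this happens within a fixed polynomial time, by the argument of Section~\ref{sec:complexity}. Reject if that time is exceeded, or if $\simu$ meets a nonintegral exponent.

Conversely, suppose that an integer hypothesis passes all tests. An integer matrix of rank one is a product of two integer vectors. So in \eqref{eq:rankone} we may take $u_s$ and $v_s$ integral, and then every $\omega_\kappa$ is an integer. Now (T3) says that $\omega_{\bar t}=3/\omega_t$. Substituting this in (T4) cancels the extra powers of $3$ and again gives $\prod_t\omega_t^{\rho_t}=3^{e_\rho}$. Hence $z'_t=\operatorname{ord}_3\omega_t$ is a nonnegative solution of $Yz'=e$. By Lemma~\ref{lem:YW}(ii), the instance is positive. \qed

\subsection{Real tensor networks -- proof of Theorem~\ref{th:real}}

We keep $Y$, $W$, $z$ and the legs of the kinds. By (S3), every kind has between one and six legs, and every row of $Y$ has $\ell_1$-norm at most nine.

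\paragraph*{The target}
Give each public sort $s$ its own coordinate plane. In that plane put $\epsilon_s=(1,\ii)^\top$ and $\epsilon_{s^*}=(1,-\ii)^\top$. Then $\epsilon_c^\top\epsilon_{c'}$ is $2$ if $c'=c^*$, and $0$ otherwise. Let $\zeta=(2+\ii)/(2-\ii)$, so that $\bar\zeta=\zeta^{-1}$. For each type $t$ with legs $c_1,\dots,c_d$, and for each public sort $s$, take the tensors
\begin{align*}
F_t&=\zeta^{z_t}\,\epsilon_{c_1}\otimes\dots\otimes\epsilon_{c_d}+\zeta^{-z_t}\,\epsilon_{c_1^*}\otimes\dots\otimes\epsilon_{c_d^*},\\
J_s&=\tfrac{\ii}{2}\,\epsilon_s\otimes\epsilon_{s^*}-\tfrac{\ii}{2}\,\epsilon_{s^*}\otimes\epsilon_s .
\end{align*}
Each is a sum of two complex conjugate terms over $\bQ(\ii)$, so it is rational. The matrix $J_s$ is a quarter turn of the plane of $s$, and it vanishes on the other planes.

\paragraph*{Value queries}
Values multiply over components, so consider a connected network. Expand each of its tensors into the two terms. In a nonzero product, the choice at one vertex forces the choices at its neighbors. So there are at most two nonzero products, and we can find them.

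In such a product, let $\rho_t$ be the number of first terms of $F_t$ minus the number of second terms. Every edge pairs some $\epsilon_s$ with $\epsilon_{s^*}$, and each term of $J_s$ contains one of each. Hence $W\rho=0$. The product is a known number times $\zeta^{\langle\rho,z\rangle}$. If the network has fewer than $2^k/R$ vertices, Lemma~\ref{lem:YW}(iii) lets us compute it without knowing $x$.

\paragraph*{Tests}
For each $s$, first test the four networks with values
\[
\tr(J_sJ_s^\top)=2,\qquad\tr J_s^2=-2,\qquad\tr J_s^4=2,\qquad\tr J_s^6=-2 .
\]
Let $J$ be the corresponding real matrix of a hypothesis that passes them. The first two values give $\tr\bigl((J+J^\top)^2\bigr)=0$, so $J$ is skew-symmetric. The eigenvalues $\sigma$ of $-J^2$ are then nonnegative, and
\[
\sum\sigma(\sigma-1)^2=2-4+2=0 .
\]
So $J$ is diagonalizable with eigenvalues $\ii,-\ii,0,\dots,0$. It follows that
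\[
E_s=-\tfrac12\,(J_s^2+\ii J_s)
\]
has rank one in the hypothesis. In the target, $E_s=\frac12\epsilon_s\epsilon_{s^*}^\top$.

Now take a vector $\gamma$ from (T3) or (T4). Use a vertex labeled $F_t$ for each copy of the kind $t$ and for each copy of the kind $\bar t$, and pair the legs as before. Join each pair through $E_s$, with the row index at the leg $s^*$. This defines a linear combination $G_\gamma$ of boundedly many networks of bounded size. We test each of these networks, evaluating the hypothesis by direct summation.

In the target, the matrices $E_s$ select the first term of $F_t$ for the kind $t$ and the second term for the kind $\bar t$. So $G_\gamma$ has value $2^l\zeta^{\langle\rho,z\rangle}$, where $l$ is the number of pairs and $\rho_t=\gamma_t-\gamma_{\bar t}$.

\paragraph*{Extraction}
Let a hypothesis over a real field $K$ of degree $D$ pass all tests. Factoring its rank-one matrices $E_s$ gives \eqref{eq:product} with $\omega_\kappa\in K(\ii)$. These numbers are nonzero by the tests from (T3). The homomorphism $\operatorname{ord}_{2+\ii}\circ N_{K(\ii)/\bQ(\ii)}$ sends $2$ to $0$ and $\zeta$ to $D$. Let $z'_t$ be its value on $\omega_t$. The tests from (T3) show that its value on $\omega_{\bar t}$ is $-z'_t$. Those from (T4) then give $Yz'=De$. The rest is the argument of Section~\ref{sec:complexity}. \qed

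\subsection{Weighted homomorphisms -- proof of Corollary~\ref{cor:hom}}

We use the usual translation between the two kinds of partition function; compare \cite{Sz}.

A weighted graph $H(\alpha,\beta)$ gives a model with color set $V(H)$ and $B=\beta$. Its function $T$ is $\alpha(c)$ on the multisets $\{c,\dots,c\}$ of sizes one to four, $\sum_c\alpha(c)$ on the empty multiset, and zero elsewhere. On graphs of maximum degree at most four, this model computes $\Hom(-,H(\alpha,\beta))$. So the learner's hypotheses are covered by Remark~\ref{rem:circle}.

Conversely, let $(B,T)$ be our target. Let $V(H)=\{v\in\bN^q:\|v\|_1\le4\}$, and identify this set with the multisets of size at most four. The matrix with entries $\prod_c\binom{v_c}{a_c}$, for $v,a\in V(H)$, is unitriangular in any order that refines $\|\cdot\|_1$. So evaluation on $V(H)$ is a bijection on the polynomials of degree at most four. Hence there are rational numbers $\alpha(v)$ of polynomial length with
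\[
\sum_v\alpha(v)\prod_cv_c^{a_c}=T(a)\qquad\text{for all }a\in V(H).
\]
Put $\beta(u,v)=u^\top Bv$. Expanding the edge weights shows that $\Hom(G,H(\alpha,\beta))=f(G)$ for every graph $G$ without circles and of maximum degree at most four. The graphs in (T2)--(T4) are of this kind, so Remark~\ref{rem:circle} applies. \qed

\section{Conclusion and future work}\label{sec:conc}

For edge-coloring models, a rank characterization does not lead to efficient learning in the bit model, unless approximate SIVP is easy. Rigidity does not help. A learner that had $q$ one-legged fragments with a nonsingular connection submatrix could read off a model by value queries. Our targets have such fragments, but the teacher can refute hypotheses without supplying them. The small graphs that it does supply pose a lattice problem.

Three questions are not settled here.
\begin{enumerate}[(i)]
\item Are edge-coloring models learnable when weights may be given by straight-line programs and roots may be extracted? Our tests can be passed by weights $3^{x_i}$ for a long integer solution $x$, and such weights have short programs.
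\item Does Theorem~\ref{th:main} hold for standard models with real weights? Theorem~\ref{th:real} needs labeled vertices and ordered edges, and the tags that replace these use a form $B$ that is not positive definite.
\item Can the bound on the number of colors in Remark~\ref{rem:circle} be dropped? Without it, our tests grow with the hypothesis, and larger counterexamples give the learner more time.
\end{enumerate}

\appendix
\section{Proof of Proposition~\ref{prop:sivp}}\label{app}

We use the solver to find lattice points near $d$ long orthogonal vectors. This route to SIVP is standard; see \cite{MR}.

Let the columns of the nonsingular integer matrix $M$ generate $\Lambda\subseteq\bZ^d$, and let $L$ be the bit length of $M$. Put $\Delta=|\det M|$ and $H=\Delta M^{-1}$. Then $H$ is integral, and an integer vector $v$ lies in $\Lambda$ exactly when $Hv\equiv0\pmod\Delta$.

Assume that we know the integer $J$ with
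\[
d\lambda_d<2^J\le2d\lambda_d .
\]
There are only polynomially many candidates for $J$. We can try them all with a time limit, and keep the best output that consists of $d$ independent lattice vectors.

\paragraph*{A system with small solutions}
Let $t\in\bZ^d$. Let $H_j$ and $g$ be the reductions of $2^jH$ and $Ht$ modulo $\Delta$, with entries in $[0,\Delta)$. Consider the system
\begin{equation}\label{eq:lat}
\sum_{j=0}^{J-1}H_jv_j-\Delta w=g
\end{equation}
in the unknowns $v_0,\dots,v_{J-1},w\in\bZ^d$.

Write $t$ in a basis of $\bR^d$ consisting of lattice vectors of length at most $\lambda_d$, and round the coefficients. This shows that there is $v\in\bZ^d$ with $t-v\in\Lambda$ and $\|v\|_\infty<2^J$. Write $v=\sum_{j<J}2^jv_j$ with $v_j\in\{0,\pm1\}^d$. These $v_j$ extend to an integer solution of \eqref{eq:lat} with $\|w\|_\infty\le dJ+1$.

The homogeneous system has a solution space of dimension $dJ$, since the $v_j$ determine $w$. Consider the following choices of $(v_j)$, where $\epsilon_i$ is the $i$th standard basis vector:
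\begin{itemize}
\item the $d(J-1)$ choices with $v_j=2\epsilon_i$, $v_{j+1}=-\epsilon_i$ and all other blocks zero;
\item the signed binary expansions of $d$ independent lattice vectors of length at most $\lambda_d$.
\end{itemize}
The first group is a basis of the kernel of the map $(v_j)\mapsto\sum_j2^jv_j$. The second group is mapped to independent vectors. Each choice has $\sum_j2^jv_j\in\Lambda$, so the corresponding $w$ is integral. We obtain an integer basis of the solution space with entries of absolute value at most $dJ+3$.

Thus \eqref{eq:lat} satisfies (S1) and (S2) with a bound $L^{O(1)}$.

\paragraph*{Making the coefficients small}
Write \eqref{eq:lat} as $Cu=g$. Expand $C=\sum_{a=0}^{h}2^aC_a$ and $g=\sum_{a=0}^h2^ag_a$, where $C_a$ and $g_a$ have entries in $\{0,\pm1\}$ and $h=\lceil\log_2\Delta\rceil+1$. Introduce carries and replace the system by
\[
C_au+y_{a-1}-2y_a=g_a\quad(0\le a\le h),\qquad y_{-1}=y_h=0 .
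\]
Summing these equations with weights $2^a$ gives back $Cu=g$. Conversely, each solution $u$ of $Cu=g$ extends uniquely, by
\[
y_a=2^{-a-1}\sum_{a'\le a}2^{a'}(C_{a'}u-g_{a'}).
\]
If $u$ is integral, so is $y_a$, because the sum over $a'\le a$ is the negative of the sum over $a'>a$. Also $\|y_a\|_\infty\le\|u\|_1+1$. The same statements hold for the homogeneous system.

Next, split each equation with more than three unknowns by introducing its partial sums as new unknowns, and delete trivial equations. Again solutions extend uniquely, integer solutions remain integral, and norms grow by a polynomial factor.

The result is a short system $(A,b,R)$. Its size has a computable bound $L^{O(1)}$ that does not depend on $t$. Moreover, every integer solution of $Ax'=Db$ restricts to an integer solution of $Cu=Dg$.

\paragraph*{Finding independent vectors}
Let $P=L^{O(1)}$ be an integer bound on the solver's output for all these systems. From the output for $t$ we obtain $D$ and $v=\sum_j2^jv_j$ with $Hv\equiv DHt\pmod\Delta$. That is,
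\[
Dt-v\in\Lambda,\qquad 1\le D\le P,\qquad\|v\|_\infty\le2^JP .
\]
Apply this to $t=2d\,2^JP\,\epsilon_i$ for $i=1,\dots,d$. The resulting lattice vectors $Dt-v$ are the columns of a strictly diagonally dominant matrix, so they are independent. Each has length at most
\[
2d\,2^JP^2+d\,2^JP\le6d^2P^2\lambda_d=L^{O(1)}\lambda_d .
\]
This proves the proposition. \qed

\end{document}
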